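# Sparse-Gradient Projections onto Nested $\ell_{1,\infty}$-norm Balls and Treeplexes: An Exact Algorithm and Unconditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell_{1,\infty}$-norm ball is the two-level member of a family of polytopes built by nesting sums and maxima. The same construction gives the treeplexes of extensive-form games. Published exact projections onto these sets read all $N$ coordinates, even when the preceding gradient step changed only a few. We give a deterministic algorithm that maintains the exact projected gradient iterates on every such polytope of depth $h$ in $O(h\,\mathrm{polylog}\,N)$ amortized time per gradient entry. For nested norm balls we prove an unconditional lower bound of $\Omega(h/\log h)$ arithmetic operations whenever $h\le\sqrt N$. Thus the depth determines the complexity up to logarithmic factors in this range. On the $\ell_{1,\infty}$-norm ball of square matrices, the cost jumps from polylogarithmic to $\Omega(\sqrt N/\log N)$ if one asks for a worst-case bound, switches to dual averaging, or adds a suitable, arbitrarily small weighted $\ell_1$ term to the norm.

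## 1. Introduction

Structured sparse models are often fitted by solving

$$\min_{\boldsymbol x\in\mathbb R^N}\ \mathcal L(\boldsymbol x),\quad s.t.\ \boldsymbol x\in\mathcal X, \tag{1}$$

where $\mathcal X$ is a norm ball. The projected gradient algorithm (PGA) iterates

$$\boldsymbol x^{(t)}=\mathcal P_{\mathcal X}\big(\boldsymbol x^{(t-1)}+\boldsymbol g^{(t)}\big), \tag{2}$$

where $\mathcal P_{\mathcal X}$ is the Euclidean projection and $\boldsymbol g^{(t)}$ is a scaled negative gradient, possibly stochastic. Chu et al. (2020) identify the central challenge as making the projection about as cheap as the gradient update. On sparse data $\boldsymbol g^{(t)}$ has $k\ll N$ nonzero entries, so even a linear-time projection misses this goal. For the $\ell_1$-norm ball, Duchi et al. (2008) reached it with $O(k\log N)$ time per step.

For the $\ell_{1,\infty}$-norm ball, Quattoni et al. (2009) gave an $O(N\log N)$ algorithm based on sorting. It was followed by Newton and semismooth Newton methods (Chau et al., 2019; Chu et al., 2020), an active-set method (Béjar et al., 2022) and a heap-based method (Perez et al., 2023). Condat (2026) recently obtained worst-case time $O(N)$, which is optimal for a single projection. All these methods start afresh at each step. Lazy updates are known for the penalized problem (Duchi & Singer, 2009), in which the rows do not interact.

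Nesting sums and maxima to any depth gives norms whose balls are the Hanner polytopes. A variant with equality constraints gives the flow polytopes of series-parallel networks, which include the treeplexes (Hoda et al., 2010). Tamir (1993) gave a strongly polynomial algorithm for quadratic costs on such networks. Exact treeplex projections were developed for game solving by Farina et al. (2022) and Chakrabarti et al. (2024). These algorithms also take at least linear time per step.

We prove nearly matching upper and lower bounds for the iteration (2).

- On every nested ball and every series-parallel flow polytope, a step costs $O(\log^4N)$ amortized time per tree node above the coordinates it touches (Theorem 2). This is $O(kh\,\mathrm{polylog}\,N)$ at depth $h$, and $O(k\,\mathrm{polylog}\,N)$ for a sampled play of a game.
- For an explicit nested norm of any depth $h\le\sqrt N$, every exact algorithm needs $\Omega(h/\log h)$ amortized operations per gradient entry (Theorem 3).
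- On the $\ell_{1,\infty}$-norm ball itself, no polylogarithmic bound holds in the worst case, or for dual averaging (Xiao, 2010), or under arbitrarily small overlapping perturbations of the norm (Theorem 4).

The lower bounds use no complexity conjecture. They hold in the real-number model in which the algorithms above are analyzed.

Section 2 formulates the problem. Section 3 presents the algorithm, and Section 4 makes the cost of its basic operations independent of the depth. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Notation and Problem Formulation

Let $\mathcal T$ be a rooted tree of depth $h$ whose $N\ge2$ leaves are the coordinates. Each internal node is a *sum node* or a *max node*. Put $\|\boldsymbol x\|_e=|x_e|$ at a leaf $e$. At an internal node $u$, let $\|\boldsymbol x\|_u$ be the sum or the maximum of the values at its children. The value at the root is the *nested norm* $\|\boldsymbol x\|$, and

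$$\mathcal B(C)=\{\boldsymbol x:\|\boldsymbol x\|\le C\}.$$

A sum of maxima gives the $\ell_{1,\infty}$-norm. We write $\mathrm{prox}_\theta(\boldsymbol a)$ for the minimizer of $\frac12\|\boldsymbol x-\boldsymbol a\|_2^2+\theta\|\boldsymbol x\|$.

A vector $\boldsymbol w$ is a *flow* if values $w(u)$ can be assigned to the nodes so that $w(e)=w_e$ at leaves, the value of a sum node is the sum of its children's values, and all children of a max node share its value. The *flow polytope* is

$$\mathcal F(C)=\{\boldsymbol w\ge\boldsymbol 0:\ \boldsymbol w\text{ is a flow},\ w(\mathrm{root})=C\}.$$

In a treeplex, each information set is a sum node over its actions. Each action is a max node over its own coordinate and the information sets that directly follow it.

We make $\mathcal T$ binary. If a node with $n$ leaves below it has a child with $n'$ leaves, a Shannon code places that child at most $\lceil\log_2(n/n')\rceil$ levels down. The resulting height is $H\le h+\log_2N$.

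Fix $C>0$ and let $\mathcal X$ be $\mathcal B(C)$ or $\mathcal F(C)$. The vectors $\boldsymbol g^{(t)}$ arrive online, and the user may read any coordinates of the current iterate. Let $S_t$ consist of the root, the leaves read or updated in step $t$, and all their ancestors in the binary tree. Touching $k\ge1$ coordinates gives $|S_t|\le k(H+1)$. Arithmetic operations and comparisons on real numbers have unit cost.

## 3. Draining Method for Euclidean Projection

We store the iterate as a collection of nonnegative reserves. A gradient step fills a few of them. The projection only empties reserves, which is what makes amortization possible.

### 3.1. Reserve Networks

Insert a one-child node, called a *reserve*, directly above every node of $\mathcal T$. The reserve above the root is the *top*. A reserve has a fixed resistance $R\ge0$ and a content $\sigma\ge0$. It is either *open* or *closed*, and closed reserves are empty.

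Every node has a *level*. A leaf has level $0$, a reserve adds its content to the level of its child, and sum and max nodes take the sum and maximum of their children's levels. A state is *valid* if the two children of every max node have equal levels.

**Ball network.** All the reserves just inserted have resistance $0$. Between each leaf $e$ and its reserve we insert a further *value reserve* of resistance $1$. The state represents the vector whose $e$-th entry is the content of this value reserve. Signs are stored separately, since projection onto $\mathcal B(C)$ commutes with sign changes.

**Flow network.** Define numbers $R_u$ and vectors $\boldsymbol p^u$ on $\mathcal T$ as follows. At a leaf, $R_e=1$ and $\boldsymbol p^e$ is the unit vector. For a node $u$ with children $u_1,u_2$,

$$\begin{aligned}
\text{max:}\quad&R_u=R_{u_1}+R_{u_2},&&\boldsymbol p^u=\boldsymbol p^{u_1}+\boldsymbol p^{u_2},\\
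\text{sum:}\quad&\tfrac1{R_u}=\tfrac1{R_{u_1}}+\tfrac1{R_{u_2}},&&\boldsymbol p^u=\tfrac{R_u}{R_{u_1}}\boldsymbol p^{u_1}+\tfrac{R_u}{R_{u_2}}\boldsymbol p^{u_2}.
\end{aligned}$$

By induction, $\boldsymbol p^u$ is a nonnegative flow of value $1$ on the subtree of $u$, and

$$\langle\boldsymbol p^u,\boldsymbol w\rangle=R_u\,w(u)\quad\text{for every flow }\boldsymbol w. \tag{3}$$

The reserve above $u$ has resistance $R_u$ and content $\sigma_u$. The state represents $\sum_u\sigma_u\boldsymbol p^u$. In a valid state this is a nonnegative flow whose value is the top level.

A *move* gives each node a pair $(\tau,\delta)\ge\boldsymbol 0$ subject to these rules:

- A leaf has $\delta=0$.
- A closed reserve passes its pair to its child.
- An open reserve has $\tau=R\delta$ and $\delta\le\sigma$. It loses $\delta$ from its content and passes $(0,0)$.
- The children of a sum node share its $\tau$ and split its $\delta$.
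- The children of a max node share its $\delta$ and split its $\tau$.

A move lowers the level of each node by its $\delta$, so it preserves validity.

**Lemma 1** *Start from a valid state representing $\boldsymbol a$, and perform any sequence of moves and closings of empty reserves. Let $\boldsymbol x$ be the final vector, $\mu$ the final top level, and $\theta$ the total $\tau$ received by the top. In the flow network, $\boldsymbol x=\mathcal P_{\mathcal F(\mu)}(\boldsymbol a)$. In the ball network, $\boldsymbol x=\mathcal P_{\mathcal B(\mu)}(\boldsymbol a)=\mathrm{prox}_\theta(\boldsymbol a)$.*

**Proof:** Put $\boldsymbol y=\boldsymbol a-\boldsymbol x$. If a node ever receives $\tau>0$, then all reserves strictly above it are closed at that moment, and they stay empty.

Consider the flow network. Let $\vartheta_u$ be the total $\tau$ absorbed by the reserve above $u$, and $\theta_e$ the total that reaches leaf $e$. Then $\boldsymbol y=\sum_u(\vartheta_u/R_u)\boldsymbol p^u$. For a flow $\boldsymbol w$, the product $\tau\,w(u)$ at a sum or max node equals the sum of these products at its children. Together with (3), this gives

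$$\langle\boldsymbol y,\boldsymbol w\rangle=\sum_u\vartheta_u\,w(u)=\theta\,w(\mathrm{root})-\sum_e\theta_ew_e.$$

The right side is at most $\theta\mu$ on $\mathcal F(\mu)$. It equals $\theta\mu$ at $\boldsymbol x$, because $\theta_e>0$ forces $x_e=0$. Hence $\langle\boldsymbol y,\boldsymbol w-\boldsymbol x\rangle\le0$ on $\mathcal F(\mu)$, which characterizes the projection.

Consider the ball network, and let $\theta'_e$ be the total $\tau$ received by the value reserve of $e$. Then $0\le y_e\le\theta'_e$, and $y_e=\theta'_e$ unless $x_e=0$. A reserve of resistance $0$ absorbs no $\tau$, and it ends empty if it has received any. Induction from the value reserves upward gives

$$\sum_e\theta'_e|w_e|\le\theta\|\boldsymbol w\|\quad\text{for all }\boldsymbol w,\qquad\sum_e\theta'_ex_e=\theta\mu,\qquad\|\boldsymbol x\|\le\mu.$$

The middle identity uses validity at the max nodes. Thus $\langle\boldsymbol y,\boldsymbol w\rangle\le\theta\|\boldsymbol w\|$ and $\langle\boldsymbol y,\boldsymbol x\rangle=\theta\mu\ge\theta\|\boldsymbol x\|$. These are the optimality conditions for both claims. ■

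### 3.2. Draining Method

Between steps the top level is $C$. Initially the top holds $C$ and all other reserves are closed. This represents $\boldsymbol 0$ in the ball network and $C\boldsymbol p^{\mathrm{root}}$ in the flow network. Any other feasible starting point is reached by one dense step. Writing to a reserve opens it.

**Proposition 1** *Let a valid state of top level $C$ represent the iterate $\boldsymbol x$. Let $S$ consist of the support of $\boldsymbol g\ne\boldsymbol 0$ and its ancestors in $\mathcal T$. With $O(|S|)$ reads, writes and arithmetic operations one can reach a valid state of top level $C+\lambda$, $\lambda\ge0$, whose vector has the same projection onto $\mathcal X$ as $\boldsymbol x+\boldsymbol g$.*

**Proof:** In the ball network, write $|x_e+g_e|$ to the value reserve of each updated leaf and record its sign. If the content fell, add the loss to the reserve just above. The level there has now risen by some $\lambda_e\ge0$. Put $\lambda_u=0$ outside $S$ and go upward through $S$. At a sum node set $\lambda_u=\lambda_{u_1}+\lambda_{u_2}$. At a max node set $\lambda_u=\max(\lambda_{u_1},\lambda_{u_2})$ and add $\lambda_u-\lambda_{u_i}$ to the upper reserve of each child $u_i$. The new state is valid, and $\lambda=\lambda_{\mathrm{root}}$.

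In the flow network, let $\partial S$ consist of the leaves in $S$ and the children outside $S$ of nodes in $S$. The numbers $E_u=\langle\boldsymbol g,\boldsymbol p^u\rangle$ vanish outside $S$ and are computed upward in $O(|S|)$ time. Set $c_{\mathrm{root}}=\lambda$ and go downward through $S$, with

$$c_{u_i}=c_u\ \text{ at a max node},\qquad c_{u_i}=\frac{R_uc_u-E_u+E_{u_i}}{R_{u_i}}\ \text{ at a sum node}.$$

At a sum node $c_{u_1}+c_{u_2}=c_u$, so $\boldsymbol f=\sum_{u\in\partial S}c_u\boldsymbol p^u$ is a flow of value $\lambda$. Each $c_u$ is a strictly increasing affine function of $\lambda$. Choose the least $\lambda$ that makes all of them nonnegative, and add $c_u$ to $\sigma_u$ for $u\in\partial S$. The new state is valid and represents $\boldsymbol x+\boldsymbol f$.

For a flow $\boldsymbol w$, the part of $\langle\boldsymbol f-\boldsymbol g,\boldsymbol w\rangle$ coming from the leaves below $u$ equals $(R_uc_u-E_u)\,w(u)$. This holds on $\partial S$ by (3) and extends upward by the definition of $c$. So $\langle\boldsymbol f-\boldsymbol g,\boldsymbol w\rangle$ is constant on $\mathcal F(C)$, and $\boldsymbol x+\boldsymbol f$ and $\boldsymbol x+\boldsymbol g$ have the same projection. ■

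It remains to lower the top level by $\lambda$. We assign to each node a ray $\tau=r\delta$ of *canonical moves*, with $r\in[0,\infty]$. A leaf has $r=\infty$, meaning $\delta=0$. An open reserve has $r=R$, and a closed reserve has the ray of its child.

At a binary node, call the child with the larger subtree *heavy* and the other *light*, breaking ties once and for all. Let $r'$ be the value of $r$ at the light child. A max node with $r'=\infty$, or a sum node with $r'=0$, takes the light child's ray and passes its whole pair to that child. In all other cases the heavy child gets a pair $\boldsymbol z=(\tau,\delta)^\top$ on its own ray, and the node gets $M\boldsymbol z$, where

$$M=\begin{pmatrix}1&r'\\0&1\end{pmatrix}\text{ at a max node},\qquad M=\begin{pmatrix}1&0\\1/r'&1\end{pmatrix}\text{ at a sum node}. \tag{4}$$

The light child then gets $(r'\delta,\delta)$ or $(\tau,\tau/r')$, respectively.

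For the $\ell_{1,\infty}$-norm this is the elimination behind the Newton step of Chu et al. (2020). A row with $k_i$ active entries has $r=k_i$, and the root has $1/r=\sum_i1/k_i$, the last pivot of their LU factorization.

By induction, a node with $r=\infty$ has level $0$ in a valid state, and its moves change no content. If $r<\infty$, the *limit* of the node is the largest $\delta$ for which its canonical move keeps all contents nonnegative. The limit is finite, since the move lowers the level by $\delta$. A *witness* is an open reserve that is empty after this largest move.

---

**Algorithm 1** One Projected Gradient Step

**Input:** a valid state of top level $C$, and a sparse vector $\boldsymbol g$.

1. Fill the reserves as in Proposition 1, obtaining $\lambda$.
2. **while** $\lambda>0$ **do**
   - Get the limit $b$ and a witness at the top.
   - Perform the canonical move with $\delta=\min(b,\lambda)$.
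   - If $\delta=b$, close the witness.
   - Set $\lambda=\lambda-\delta$.

**Output:** a valid state representing $\mathcal P_{\mathcal X}(\boldsymbol x+\boldsymbol g)$.

---

### 3.3. Complexity Analysis

A *network operation* reads, writes or closes one reserve, reports the limit and a witness at the top, or performs a canonical move at the top.

**Theorem 1** *Algorithm 1 computes the iterates (2) exactly with $O(\sum_t|S_t|)$ network operations and $O(\sum_t|S_t|)$ other work. A network operation can be performed in $O(H)$ time.*

**Proof:** The top level is at least $C>0$ throughout, so the top has $r<\infty$ and the loop is well defined. Every pass except possibly the last one of a step closes a reserve. Only $O(|S_t|)$ reserves are opened in step $t$, which bounds the total number of passes. Correctness follows from Proposition 1 and Lemma 1. A coordinate is read from its value reserve in the ball network. In the flow network it is obtained by accumulating $\sum_u\sigma_u\boldsymbol p^u$ downward along $S_t$.

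For the last claim, let each node store its ray, limit and witness, and a move not yet passed to its children. Moves on the same ray add, so a move at the top takes $O(1)$ time. To access a reserve, push the pending moves down the path to it, make the change, and recompute the stored data along the path. ■

At fixed depth this gives $O(\log^2N)$ amortized time per gradient entry. For deep trees it gives $O(h^2)$, and we now remove one factor of $h$.

## 4. A Depth-Independent Implementation of Algorithm 1

We cut the network into heavy paths (Sleator & Tarjan, 1983). On one path the limit is determined by a convex polygon in the $(\tau,\delta)$ plane. We store it implicitly in the manner of Overmars & van Leeuwen (1981), with lazy affine maps as in Agarwal et al. (2010). This works because the matrices (4) keep its edges sorted by slope.

### 4.1. A Single Path

Consider a list of $L$ items. Item $j$ has a matrix $M_j$ of one of the two forms (4), with a finite nonnegative off-diagonal entry. It may also have a *budget* $b_j\ge0$ attached to one coordinate, $\tau$ or $\delta$. For a prefix length $s$ and $\boldsymbol z\in\mathbb R^2_+\setminus\{\boldsymbol 0\}$, the *load* of item $j\le s$ is that coordinate of $M_{j+1}\cdots M_s\boldsymbol z$.

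**Lemma 2** *After $O(L)$ preprocessing, each of the following takes $O(\log^3(2L))$ time:*

1. *Read or replace an item, or compute $M_1\cdots M_s$.*
2. *Find the largest $t\in[0,\infty]$ such that no load of $t\boldsymbol z$ exceeds its budget, and an item with equality if $t<\infty$.*
3. *Subtract the loads of $\boldsymbol z$ from the budgets, provided none becomes negative.*

**Proof:** We describe the structure for budgets on $\tau$. Exchanging the coordinates handles those on $\delta$.

Build a balanced binary tree over the list. A tree node $J$ covers an interval of items ending at some index $q$, and stores the product of their matrices. In the *frame* of $J$, item $j$ defines the half-plane

$$\alpha_j\tau+\beta_j\delta\le b_j,$$

where $(\alpha_j,\beta_j)$ is the first row of $M_{j+1}\cdots M_q$. Here $\alpha_j\ge1$ and $\beta_j\ge0$. The intersection of these half-planes is $\{\tau\le f_J(\delta)\}$, where $f_J$ is nonincreasing and piecewise linear, or $f_J\equiv\infty$ if there are none.

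Passing from $j$ to $j-1$ adds a nonnegative multiple of the second row of the product to the first row. The determinant is $1$, so $\beta_{j-1}/\alpha_{j-1}\ge\beta_j/\alpha_j$. Let $f^{\mathrm{up}}$ and $f^{\mathrm{down}}$ be the functions of the earlier and later children of $J$, both in the frame of $J$. If both are finite, then $f^{\mathrm{up}}-f^{\mathrm{down}}$ is nonincreasing. So there is a threshold $\delta_J\in[-\infty,\infty]$ with $f_J=f^{\mathrm{down}}$ to its left and $f_J=f^{\mathrm{up}}$ to its right. A child without budgets gives an infinite threshold. Node $J$ stores the *separator* $(f_J(\delta_J),\delta_J)$, or the symbol $\pm\infty$.

Subtracting the loads of $\boldsymbol z$ from all items of $J$ translates its half-planes by $-\boldsymbol z$. We translate the separator and record $\boldsymbol z$ as pending. A pending vector is pushed down in $O(1)$ time whenever we descend. The later child gets $\boldsymbol z$, and the earlier child gets its image under the later child's product.

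The frame of $J$ is mapped to the frame of a descendant by a product $M$ of item matrices, which we maintain during a descent. Since $\det M=1$, the map $M^{-1}$ sends an edge direction $(-\beta',\alpha')$ to $(-\beta,\alpha)$, where $(\alpha,\beta)=(\alpha',\beta')M$. Both $\alpha$ and $\alpha'$ are positive. Hence increasing $\delta$ traverses the boundary in the same order in both frames, and $M^{-1}$ sends separators to separators. One descent therefore evaluates $f_J(\delta)$ in $O(\log(2L))$ time.

To compute $\delta_J=\sup\{\delta:f^{\mathrm{up}}(\delta)\ge f^{\mathrm{down}}(\delta)\}$, descend in each child. At each finite separator, evaluate both functions to decide on which side $\delta_J$ lies. The descents end with an interval that contains $\delta_J$ and on which both functions are affine, and $\delta_J$ is read off there. This takes $O(\log^2(2|J|))$ time, which sums to $O(L)$ over the tree.

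Operations 1 and 3 change $O(\log(2L))$ tree nodes, whose separators we recompute. For operation 2, join the $O(\log(2L))$ tree nodes covering the prefix into a temporary balanced tree, with function $f$. Write $\boldsymbol z=(z_1,z_2)$. If $z_2=0$, then $t=f(0)/z_1$. Otherwise $tz_2=\sup\{\delta:(z_1/z_2)\delta\le f(\delta)\}$. This condition is monotone in $\delta$, so the same kind of descent finds $t$ and a tight item. ■

### 4.2. Complexity Theorem for Arbitrary Depth

**Theorem 2** *Let $\mathcal X$ be any nested ball or flow polytope. Given the binary tree, Algorithm 1 maintains the exact iterates (2) deterministically in $O(N)$ memory and total time*

$$O\Big(N+\sum_t|S_t|\,\min\{H,\log^4N\}\Big).$$

**Proof:** By Theorem 1 it suffices to perform a network operation in $O(\log^4N)$ time. Call the child of a reserve heavy, and split the network into maximal paths of heavy edges. The route from the top to any node meets $O(\log N)$ paths.

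On a path, a node is a *stop* if it is a leaf, an open reserve, or a binary node that passes its whole pair to its light child. List the nodes from top to bottom in the structure of Lemma 2. Stops and closed reserves get the identity matrix and no budget. Every other node gets its matrix (4). If its light child has $r'<\infty$ and limit $b'$, it also gets the budget $b'$ on $\delta$ at a max node, or $r'b'$ on $\tau$ at a sum node.

The stops are kept in a search tree with their own budgets on $\delta$. This budget is the content for an open reserve and $b'$ for a sum node. The other stops have $r=\infty$ and need none.

A canonical move runs down a path as far as its first stop. If the stop receives $\boldsymbol z$, the first node of the path receives $M_1\cdots M_s\boldsymbol z$. The move is feasible exactly when it respects the budgets of this prefix and of the stop. So Lemma 2 lets us perform a move on a path, and compute the ray, limit and witness of its first node, in $O(\log^3N)$ time. The witness is the stop itself or the stored witness of a light child.

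We do not forward moves into light children at once. The ray of a light child stays fixed until its subtree is accessed. Its pending move is therefore determined by the difference between its stored limit and the remaining budget at its parent, and its stored witness stays correct. Moves into a child with $r'=\infty$ change nothing and are dropped.

To access a reserve, go down from the top and forward the pending move across each light edge on the route. Read or change the reserve. Then go back up, recomputing the data of each path and replacing the item of its parent. This takes $O(\log N)$ path operations. ■

For example, suppose each step on a treeplex touches only the $k$ actions available along one sampled play. Then $|S_t|=O(k\log N)$, so the step takes $O(k\log^5N)$ amortized time, whatever the depth of the game.

## 5. Lower Bounds

An algorithm may use $+,-,\times,\div$, comparisons and arbitrary real constants. Its control flow depends on the inputs only through comparisons. It gets unlimited preprocessing of the norm and the starting point, and we count only its arithmetic operations. Each $\boldsymbol g^{(t)}$ has at most one nonzero entry, and the algorithm must report just one fixed coordinate $x_0$ after each step.

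We hide a matrix-vector product in a short round of steps. Frandsen et al. (2001) proved unconditional bounds for dynamic matrix-vector products with algebraic inputs. Here the matrix is encoded only by the positions of breakpoints, so we count zero patterns.

### 5.1. A Hard Round of Steps

A *linear circuit* has inputs $v_1,\dots,v_n$ and a sequence of gates. Each gate is a real linear combination of two inputs or earlier gates, and the last $q$ gates are the outputs. We use the following theorem of Rónyai et al. (2001): $P$ polynomials of degree at most $D$ in $V$ variables have at most $\binom{PD+V}{V}\le(PD+1)^V$ zero patterns. The next lemma is a standard consequence.

**Lemma 3** *Let $n\ge16$ and $q\le6n$. Among any $2^{n^2}$ distinct supports of $q\times n$ matrices, there is one such that every linear circuit computing a matrix with that support has more than $n^2/(15\log_2n)$ gates.*

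**Proof:** Let $s=\lfloor n^2/(15\log_2n)\rfloor$, and pad smaller circuits to $s$ gates. There are at most $(s+n)^{2s}\le(2n^2)^{2s}$ wirings. For each wiring, the $qn$ matrix entries are polynomials of degree at most $s$ in the $2s$ coefficients, so they have at most $(8n^4)^{2s}$ zero patterns. The total is at most $(16n^6)^{2s}\le n^{14s}<2^{n^2}$. ■

Consider a norm $|x_0|+\sum_{i=1}^n\Omega_i(\boldsymbol x_i)$, and call the blocks $\boldsymbol x_i$ *rows*. Each row has a *trigger* coordinate, whose unit vector $\boldsymbol e$ has norm $1$. Fix times $0<\Theta_0<\dots<\Theta_q$. For a row in state $\boldsymbol a_i$, put

$$\boldsymbol x_i(\theta,v)=\mathrm{prox}_\theta(\boldsymbol a_i+v\boldsymbol e),\qquad\mu_i(\theta,v)=\Omega_i(\boldsymbol x_i(\theta,v)),$$

where the prox is that of $\Omega_i$. We require two properties.

- **(P1)** For $v$ near $1$ and $0\le\theta\le\theta'\le\Theta_q+1$, we have $\boldsymbol x_i(\theta',v)=\mathrm{prox}_{\theta'-\theta}(\boldsymbol x_i(\theta,v))$.
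- **(P2)** Near each $(\Theta_j,1)$, we have $\mu_i=\mathrm{const}+\kappa_{ij}v-\omega_{ij}\theta$ with $\omega_{ij}\ge0$.

Property (P1) holds for every nested norm: apply Lemma 1 to a sequence of canonical moves and to its tail. The *pattern* of the row is the set of $j\in\{1,\dots,q\}$ with $\kappa_{ij}\ne\kappa_{i,j-1}$.

Assume $C>\sum_i\Omega_i(\boldsymbol a_i)+2n$, and put $G_{-1}=0$ and $G_j=C+\Theta_j-\sum_i\mu_i(\Theta_j,1)$. A *round* with parameter $\boldsymbol v\in\mathbb R^n$ consists of $n+q+2$ steps:

1. Reset $x_0$ to $0$.
2. For $i=1,\dots,n$, add $v_i$ to the trigger of row $i$.
3. For $j=0,\dots,q$, add $G_j-G_{j-1}$ to $x_0$.

**Lemma 4** *Let $n\ge16$ and $q\le6n$, and suppose that rows satisfying (P1) and (P2) are available with $2^n$ different patterns. Then $n$ patterns can be chosen with the following property. Whenever the rows have these patterns, every algorithm, after any history, spends at least $n^2/(15\log_2n)-q$ operations on the round for almost all $\boldsymbol v$ near $\boldsymbol 1$.*

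**Proof:** Choose the $n$ patterns as the columns of the support given by Lemma 3.

For $\boldsymbol v$ near $\boldsymbol 1$, the first $n+1$ steps stay inside the ball. By (P2), the equation

$$G_j-\theta+\sum_i\mu_i(\theta,v_i)=C$$

has an affine solution $\theta_j(\boldsymbol v)$ near $\Theta_j$, and $0=\theta_{-1}<\theta_0<\dots<\theta_q$. Consider the point with rows $\boldsymbol x_i(\theta_j,v_i)$ and with $x_0=G_j-\theta_j$. Here $x_0>0$ by the choice of $C$, so the point has norm $C$. By (P1) and induction on $j$, it is the prox with parameter $\theta_j-\theta_{j-1}$ of the vector to be projected. It is therefore the projection. So the reported values $x_0^{(j)}$ are affine in $\boldsymbol v$, with

$$\frac{\partial x_0^{(j)}}{\partial v_i}=-\frac{\kappa_{ij}}{1+\sum_l\omega_{lj}}. \tag{5}$$

Treat everything stored before the round as a constant. There are countably many execution paths, and each computes rational functions of $\boldsymbol v$. Suppose a path with $s$ arithmetic operations is followed on a set of positive measure. Its outputs agree with the affine functions above on that set, and hence identically.

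Differentiate at a point of the set. No divisor vanishes there, and the gradient of each result is a linear combination of the gradients of its two operands. We obtain a linear circuit with $s$ gates that computes the rows (5). With $q$ more gates it computes the matrix $(\kappa_{ij}-\kappa_{i,j-1})$, which has the chosen support. Lemma 3 gives the bound on $s$. The remaining paths together cover a null set. ■

### 5.2. Dependence on the Depth

**Theorem 3** *For all large $h$ and all $N\ge h^2$, there is an explicit nested norm on $\mathbb R^N$ of depth at most $h$ with the following property. For every $T\ge2h$ there are a radius and a feasible starting point from which every algorithm needs $\Omega(Th/\log h)$ operations on some sequence of $T$ steps.*

**Proof:** Let $n=\lfloor h/5\rfloor$. Each row carries the ladder norm $\Omega^{(1)}$, defined by

$$\Omega^{(l)}=\max\big\{|y_l|,\ \|\boldsymbol s_l\|_1+\Omega^{(l+1)}\big\}\quad(1\le l\le n+1),\qquad\Omega^{(n+2)}=|z|,$$

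where $\boldsymbol s_l\in\mathbb R^{15}$ and $z$ is the trigger. The whole norm has depth $2n+3$ and $16n^2+17n+1\le N$ coordinates. We pad it with coordinates under the root that stay zero.

Choose $k_1,\dots,k_n\in\{1,15\}$, set $k_{n+1}=1$, and put $K_l=1+k_l+\dots+k_{n+1}$. In a *base state*, $z$ and exactly $k_l$ entries of each $\boldsymbol s_l$ are large and positive, the other entries of $\boldsymbol s_l$ are zero, and each $y_l$ ties its maximum. Here "large" means that no positive entry reaches zero in the rounds considered.

Raise $z$ by $v>0$. In the ball network of the row, the zero-resistance reserve above each $y_l$ then holds $v$. Drain the row with total $\tau$ equal to $\theta$. Let $T_l$ and $\Delta_l$ be the total $\tau$ and $\delta$ received by the sum $\|\boldsymbol s_l\|_1+\Omega^{(l+1)}$. The rules for moves give

$$T_0=\theta,\qquad T_{l-1}=T_l+(\Delta_l-v)_+,\qquad\Delta_l=k_lT_l+\Delta_{l+1},\qquad\Delta_{n+2}=T_{n+1}. \tag{6}$$

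For $\theta>0$ we have $\Delta_1>\Delta_2>\cdots$, so the ties are restored in the order $l=1,2,\dots,n+1$.

Define $\alpha_1=\beta_1=1$, $\alpha_{l+1}=\alpha_l+k_l\beta_l$ and $\beta_{l+1}=\alpha_{l+1}+\beta_l$. Induction on (6) shows that $\theta=\alpha_lT_l+\beta_l(\Delta_l-v)$ whenever $\Delta_l\ge v$. At the moment when tie $l$ is restored, $T_l=\dots=T_{n+1}$ and $v=\Delta_l=K_lT_l$. This moment is therefore

$$\theta=t_lv,\qquad t_l=\alpha_l/K_l.$$

The recursion gives $\alpha_l\le\beta_l\le2\alpha_l$, and $K_{l+1}\ge2$ for $l\le n$. Hence

$$\frac{t_{l+1}}{t_l}=\Big(1+k_l\frac{\beta_l}{\alpha_l}\Big)\Big(1+\frac{k_l}{K_{l+1}}\Big)\ \in\ \begin{cases}(2,\,4.5],&k_l=1,\\(16,\,\infty),&k_l=15.\end{cases} \tag{7}$$

Also $t_1\ge1/(15n+2)$ and $t_{n+1}\le31^n$.

The system (6) is positively homogeneous in $(\theta,v)$. So, while exactly $l$ ties are restored, the row norm is its base value plus $\kappa^{(l)}v-\omega^{(l)}\theta$, where $1/\omega^{(l)}$ is the value of $r$ at the top of the row. Restoring tie $l$ raises $r$ at that max node from $1/K_l$ to $1+1/K_l$. Each rung $l'$ above it applies the strictly increasing map $r\mapsto1+1/(k_{l'}+1/r)$. Thus $\omega^{(l)}<\omega^{(l-1)}$, and continuity at $\theta=t_lv$ gives

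$$\kappa^{(l)}-\kappa^{(l-1)}=t_l\big(\omega^{(l)}-\omega^{(l-1)}\big)\ne0. \tag{8}$$

Take $q=6n$ and $\Theta_j=\sqrt2\cdot2^{j-n}$. All $t_l$ are rational and lie between $\Theta_0$ and $\Theta_q$, so (P2) holds. By (7), each window $(\Theta_{j-1},\Theta_j)$ contains at most one $t_l$. By (8), the pattern is exactly the set of occupied windows. The indices of consecutive occupied windows differ by at most $3$ if $k_l=1$, and by at least $4$ if $k_l=15$. So the $2^n$ choices of $(k_1,\dots,k_n)$ give different patterns, and Lemma 4 applies.

At the end of a round all ties are restored. Each row is again in a base state with the same pattern. No entry has lost more than $\Theta_q+1$, and no row norm has gained more than $2$. With large enough initial entries and radius, we can run $\lfloor T/(7n+2)\rfloor$ rounds. Each costs $\Omega(n^2/\log n)$ operations for a suitable $\boldsymbol v$. ■

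### 5.3. Application to the $\ell_{1,\infty}$-norm Ball

**Theorem 4** *Consider $d\times m$ matrices, let $n=\min(d,m)-1$ be large, and let $T\ge4n$. For a suitable radius and starting point, every algorithm needs:*

- *(a) $\Omega(n/\log n)$ operations in some single step of (2) on the $\ell_{1,\infty}$-norm ball;*
- *(b) $\Omega(Tn/\log n)$ operations for some $T$ steps of dual averaging on this ball, that is, of $\boldsymbol x^{(t)}=\mathcal P_{\mathcal X}(\boldsymbol x^{(0)}+\boldsymbol g^{(1)}+\dots+\boldsymbol g^{(t)})$;*
- *(c) $\Omega(Tn/\log n)$ operations for some $T$ steps of (2) on the ball of $\|\boldsymbol W\|_{1,\infty}+\sum_{i,j}\lambda_{ij}|W_{ij}|$, for suitable weights $\lambda_{ij}\in[0,\varepsilon]$, where $\varepsilon>0$ is arbitrary.*

**Proof:** One matrix row holds $x_0$, and $n$ others are the rows of Section 5.1. Unused entries are zero. We take $q=n$ and realize every pattern $J\subseteq\{1,\dots,n\}$.

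(a) Let $\Theta_j=j+1$, and give the trigger the value $n+2$. The prox clips the row at a level that falls at rate $1/k$, where $k$ is the number of clipped entries. For each $j\in J$, in increasing order, add an entry equal to this level at $\theta=j+\frac12$ for $v=1$. The level stays positive and equals the sum of the original values of the clipped entries, minus $\theta$, divided by $k$. Hence $\kappa=1/k$ and the pattern is $J$. By Lemma 4, one round of $2n+2$ steps costs $\Omega(n^2/\log n)$.

(b) Use the same rows, start with $x_0=0$, and omit the reset. By (P1), the round reports the same values under dual averaging. Another $n+1$ steps cancel its updates, so it can be repeated indefinitely.

(c) Let $p=|J|$. Give a row entries $0,\dots,p$ with weights $0=\lambda_0<\dots<\lambda_p<1/(n+1)$. Entry $0$ is the trigger. In a base state these entries are equal and large.

Raise the trigger by $v$ and consider the following path. A top group $\{0,\dots,l\}$ falls at speed $\gamma_l=(1+\lambda_0+\dots+\lambda_l)/(l+1)$, and each other entry $j$ falls at speed $\lambda_j$. When the group meets entry $l+1$, that entry joins it.

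The numbers $\gamma_l-\lambda_j$, $j\le l$, are positive and sum to $1$, and the group stays maximal. So the current speed vector is a subgradient of the row norm at every later point of the path. Integrating shows that the path is the prox path and that it satisfies (P1).

Until entry $l$ joins, the entries before it have total speed $1+\sum_{j<l}\lambda_j$. It therefore joins at $\theta=t_lv$, where

$$t_l=\frac1{1-\epsilon_l},\qquad\epsilon_l=\sum_{j<l}(\lambda_l-\lambda_j).$$

The row norm falls at a rate equal to the sum of the squared speeds. This rate strictly drops at each merge, because unequal speeds are averaged. As in (8), $\kappa$ changes at each merge.

Take $\Theta_j=1+(j+1)\eta$, and let $t_1<\dots<t_p$ be the numbers $1+(j+\frac12)\eta$ for $j\in J$. They are realized by $\lambda_l=\lambda_{l-1}+(\epsilon_l-\epsilon_{l-1})/l$, with $\epsilon_0=0$ and $\epsilon_l=1-1/t_l$. These weights are at most $(n+1)\eta$, which is below $\min\{\varepsilon,1/(n+1)\}$ for small $\eta>0$. The pattern is $J$, and each round ends in a base state. Lemma 4 therefore applies to every round. ■

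Part (b) is tight up to logarithmic factors. An update changes at most $m$ breakpoints of the function $\theta\mapsto\sum_i\mu_i(\theta)$, so a balanced tree of all breakpoints gives $O(m\log N)$ time per step. Alternatively, storing each row in a balanced tree with partial sums lets each of the $O(\log N)$ rounds of the search of Condat (2026) run in $O(d\log N)$ time.

## 6. Conclusion

We gave an exact algorithm for projected gradient steps on all nested $\ell_1/\ell_\infty$-norm balls and series-parallel flow polytopes. Its amortized cost is nearly linear in the part of the tree that the gradient touches. For nested balls of depth $h\le\sqrt N$, the complexity per gradient entry is $h$ up to logarithmic factors in $N$. On the $\ell_{1,\infty}$-norm ball, projected gradient is exponentially cheaper per step than dual averaging.

The bounds do not match for depths beyond $\sqrt N$. The lower bounds concern exact real arithmetic and do not rule out faster approximate methods. We have not evaluated the algorithm experimentally.
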